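# Locally Invisible Distribution Shift: Covert Goldreich–Levin Beyond Constant Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners that choose their training inputs but must hide this choice: any $t$ of the inputs have to be independent and uniform. Holmgren and Jawale showed that such a learner can find all Fourier coefficients of magnitude at least $\theta$ in time $\mathrm{poly}(n)\cdot(2/\theta)^{O(t)}$. At the inverse-polynomial thresholds needed for DNFs and decision trees, this is polynomial only for constant $t$. We give an unconditional algorithm with running time $\mathrm{poly}(n,1/\theta)\cdot 2^{O(\sqrt{t\log(2/\theta)})}$. It follows that DNFs, thresholds of parities and, agnostically, decision trees are learnable in polynomial time from suitably sampled $\Theta(\log n)$-wise independent uniform examples. The algorithm hides unit vectors under a random word of a punctured BCH code, and recovers the parity of the mask from the labels.

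## 1 Introduction

Consider a learner that obtains labels from outside servers and does not want them to see that it is running a designed experiment. The inputs lie in $\mathbb F_2^n$. A query $x$ returns a label $y\in\{\pm1\}$ with mean $f(x)$, independently across queries, where $f:\mathbb F_2^n\to[-1,1]$ is arbitrary. Write
$$\chi_S(x)=(-1)^{\langle S,x\rangle},\qquad \hat f(S)=\mathbb E_x[f(x)\chi_S(x)].$$
The *Goldreich–Levin problem* is to output a list containing every $S\in\mathbb F_2^n$ with $|\hat f(S)|\ge\theta$. With chosen inputs it takes time $\mathrm{poly}(n,1/\theta)$ [GL89, KM93]. With i.i.d. uniform inputs it contains the problem of learning noisy parities.

**Definition 1.1 (Covertness Against $t$ Colluders).** A learner is *$t$-covert* if it draws all its queries before seeing any label, and any $t$ of the queries are independent and uniform on $\mathbb F_2^n$.

If each query goes to a different server, then any $t$ colluding servers see exactly $t$ ordinary random examples, whatever their computing power.

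Holmgren and Jawale [HJ23] studied this kind of guarantee under the name *locally covert learning*. Their Goldreich–Levin algorithm uses $t+1$ servers and costs $\mathrm{poly}(n)(2/\theta)^{O(t)}$. For polynomial-size DNFs, where $\theta=1/\mathrm{poly}(n)$, the cost is $n^{O(t)}$. At $t=\log n$ this is no better than learning passively. Their work leaves the following question.

**Question 1.2.** Must the cost grow exponentially with the number of colluders? In particular, can the Goldreich–Levin problem be solved in time $\mathrm{poly}(n,1/\theta)$ for some $t=\omega(1)$?

We show that the growth need not be exponential, and that $t=C\log n$ is achievable in polynomial time for every constant $C$. For constant $\theta$ we reach $t=C\log^2 n$. Logarithms are in base two.

A related notion is the *positive distribution shift* of Medvedev et al. [MAC+26]. They leave the labels and the test distribution alone, and make a hard class tractable by drawing the training inputs from a different, target-independent distribution. Their shift for parities can be noticed from a single example. We add a random mask to unit vectors, so that no $t$ examples reveal our shift while the whole sample still makes learning easy.

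**Scope.** Our result has three limitations.

- It uses polynomially many servers, rather than $t+1$. Section 5 shows that this is necessary for linear schemes.
- It uses a public random *setup*, which depends only on the parameters. For all but an inverse-polynomial fraction of setups, covertness is perfect against all coalitions simultaneously. Fixing a good setup as advice removes this error, but we do not know how to certify one efficiently.
- We make no claim about an observer who sees all the queries.

## 2 Warm-Up: A Visible Shift and the Cost of Hiding It

For noisy parities, [MAC+26, Theorem 4.3] mixes in a distribution whose bits equal one with probability $1/n$. That distribution puts constant mass on $0,e_1,\dots,e_n$. Comparing the labels at $e_i$ with those at $0$ reveals the bit $S_i$.

To hide these points, query $\Phi(\alpha)+e_i$ instead, where $\Phi(\alpha)$ is a random mask indexed by $\alpha$. If the masks are $t$-wise independent, so are the queries. If the learner also knew the bits $\langle S,\Phi(\alpha)\rangle$, it could cancel the masks and read each $S_i$ from a single correlation. These bits form a word of a linear code, and the labels have correlation about $\theta$ with that word.

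We therefore need a binary code with $t$-wise independent coordinates that can be decoded at correlation $\theta$. Exhaustive search is too slow, because a $t$-wise independent code of length $\theta^{-2}\gg t^2$ has $\theta^{-\Omega(t)}$ words.

Additive sharing, the device of [HJ23], has the same cost. We will use a small amount of it on top of our construction.

**Lemma 2.1 (Additive Sharing).** Replace each query $x$ by $k$ points that are uniform subject to having sum $x$, and multiply their labels. This simulates labels for a function $F$ with $\hat F(S)=\hat f(S)^k$. If the original queries are $g$-wise independent and uniform, then the shares are $kg$-wise independent and uniform.

The proof is in Appendix C.

## 3 Masks Can Be Locally Independent and Globally Decodable

Let $g$ be a positive multiple of $8$, and put
$$q=2^{100g},\qquad \Delta=\frac q2\,(1+2^{-g}),\qquad m=2^{-g/2}q .$$
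We have not tried to optimize constants.

**Definition 3.1 (The Mask Code).** Let $\mathcal C$ be the set of polynomials $\varphi\in\mathbb F_q[X]$ of degree at most $\Delta$ such that $\varphi(\alpha)\in\{0,1\}$ for every $\alpha\in\mathbb F_q$.

This is an extended binary BCH code. It is a vector space over $\mathbb F_2$, and linear algebra finds a basis in time $\mathrm{poly}(q)$. It contains every affine function $\mathrm{Tr}(aX)+c$, where $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace and $c\in\mathbb F_2$. Hence a uniform $\varphi\in\mathcal C$ has pairwise independent uniform values.

**Theorem 3.2 (Random Puncturing Gives Logarithmic Independence).** Let $E\subseteq\mathbb F_q$ be a uniformly random set of a given size at most $2^{-g/4}q$. With probability at least $1-2^{-g}$ over $E$, the values of a uniform $\varphi\in\mathcal C$ on $E$ are $g$-wise independent and uniform.

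**Theorem 3.3 (The Punctured Code Is Decodable at Inverse-Polynomial Correlation).** Given any $E_0\subseteq\mathbb F_q$ of size $m$ and any $y\in\{\pm1\}^{E_0}$, one can find in time $\mathrm{poly}(q)$ a list of at most $2^{g+2}$ codewords that includes every $\varphi\in\mathcal C$ with
$$\frac1m\sum_{\alpha\in E_0}y_\alpha(-1)^{\varphi(\alpha)}\ \ge\ 2^{-g/8}.$$

Both proofs are in Appendix B. Theorem 3.3 is an application of soft-decision Reed–Solomon decoding [GS99, KV03]. The decoder uses the fact that $\varphi$ is Boolean even at the points that were never queried.

The new step is Theorem 3.2. Before puncturing, $\mathcal C$ has dependencies of constant size. We show that every small dependent set spans a subspace whose dimension is tiny compared with the size of the set. Such sets are so rare that a mild puncturing removes them all, while leaving enough points for the decoder.

## 4 Goldreich–Levin Is Easy With a Locally Invisible Shift

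**Algorithm 4.1 (Masked Shift).** The parameter $g$ satisfies $n+1\le 2^{g/4}$. Put $e_0=0$.

1. *Setup.* Choose uniformly random disjoint sets $E_0,\dots,E_n\subseteq\mathbb F_q$, each of size $m$.
2. *Mask.* Draw independent uniform $\varphi_1,\dots,\varphi_n\in\mathcal C$ and let $\Phi=(\varphi_1,\dots,\varphi_n)$.
3. *Query.* For $0\le i\le n$ and $\alpha\in E_i$, query $x_\alpha=\Phi(\alpha)+e_i$ and receive $y_\alpha$.
4. *Decode.* Apply Theorem 3.3 to the labels on $E_0$.
5. *Correlate.* For each listed $\varphi$, output the vector whose $i$-th bit is one exactly when $\sum_{\alpha\in E_i}y_\alpha(-1)^{\varphi(\alpha)}<0$.

Combining this algorithm with Lemma 2.1 gives the main result.

**Theorem 4.2 (Covert Goldreich–Levin).** For all $n,t\ge1$, $\theta\in(0,1]$ and $\eta\in(0,1/2]$, there is a nonadaptive algorithm with running time
$$\mathrm{poly}(n,1/\theta,1/\eta)\cdot 2^{O\left(\sqrt{t\log(2/\theta)}\right)}$$
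and the following properties.

1. For all but an $\eta$ fraction of setups, it is $t$-covert conditional on the setup.
2. For every setup and every $f$, with probability at least $1-\eta$ it outputs a list containing every $S$ with $|\hat f(S)|\ge\theta$.

There is no restriction on the degree of $S$, and no hardness assumption. The queries do not depend on the function being analyzed, so the theorem also applies inside boosting and gradient methods.

**Corollary 4.3 (DNFs and Decision Trees Are Learnable From Logarithmically Independent Examples).** Fix a constant $C$. The following hold under the uniform test distribution, with a setup as in Theorem 4.2 and any inverse-polynomial failure probability.

1. DNFs with $s$ terms, and thresholds of parities with integer weights of total magnitude $s$, are $C\log(ns/\varepsilon)$-covertly learnable to error $\varepsilon$ in time $\mathrm{poly}(n,s,1/\varepsilon)$.
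2. Decision trees of size $s$ are agnostically learnable to excess error $\varepsilon$, from an arbitrary Boolean target, with the same guarantees.
3. For fixed $\varepsilon$, parities are agnostically $C\log^2 n$-covertly learnable in time $\mathrm{poly}(n)$.

The proofs are in Appendix C.

## 5 Linear Schemes Need Many Servers

Call a scheme *linear* if it has the following form. It picks a linear code $C\subseteq\mathbb F_2^N$ and shifts $z_1,\dots,z_N\in\mathbb F_2^n$. It then draws independent uniform $c_1,\dots,c_n\in C$ and queries
$$x_j=(c_1(j),\dots,c_n(j))+z_j .$$
Its list is computed from $C$, the shifts and the labels alone. Algorithm 4.1 is linear, with or without sharing. So is additive sharing applied to any nonadaptive Goldreich–Levin algorithm.

**Theorem 5.1 (Few Servers Force Exponential Cost).** Suppose a linear scheme divides its $N$ queries among $K$ servers so that, given $C$ and the shifts, the queries of any $t$ servers are independent and uniform. Suppose also that for each $S\ne0$, on the target $f=\theta\chi_S$, it outputs with probability at least $2/3$ a list of size at most $(2^n-1)/6$ containing $S$. Then
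$$N\binom K{t+1}\theta^{t+1}\ \ge\ \frac12 .$$

The proof is in Appendix D. With $K=t+1$ servers, linear schemes thus cannot avoid the exponential cost of [HJ23]. If $\theta=n^{-c}$, $t=\omega(1)$ and $N=\mathrm{poly}(n)$, they need $K\ge n^{c-o(1)}$.

## 6 Summary and Open Questions

A shift can make Fourier learning tractable even when every logarithmic-size set of examples is distributed exactly as it would be without the shift.

| | Additive sharing [HJ23] | Theorem 4.2 |
|---|---|---|
| Cost beyond $\mathrm{poly}(n,1/\theta)$ | $2^{O(t\log(2/\theta))}$ | $2^{O(\sqrt{t\log(2/\theta)})}$ |
| Colluders in polynomial time, $\theta=n^{-c}$ | $O(1)$ | $\Theta(\log n)$ |
| Colluders in polynomial time, constant $\theta$ | $\Theta(\log n)$ | $\Theta(\log^2 n)$ |
| Servers | $t+1$ | one per query |

Several questions remain.

- *Is time $\mathrm{poly}(n,t,1/\theta)$ possible?*
- *Is there an explicit set $E$ for Theorem 3.2?* This would remove the setup error.
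- *Can all the queries be made jointly pseudorandom,* for coefficients of every degree, in time $\mathrm{poly}(n,1/\theta)$?

## A Additional Related Work

**Covert learning.** The subject goes back to the cryptographic sensing of Ishai et al. [IKOS19], which gives a two-server algorithm for $O(\log n)$-juntas. Canetti and Karchmer [CK21] defined covert learning and studied a single server. Their Fourier algorithm has a computational guarantee, assumes subexponential hardness of learning noisy parities, and treats coefficients of logarithmic degree. The closest unconditional result that we know is [HJ23].

**Masks and codes.** Masking unit vectors with pairwise independent points, and guessing the parities of the masks, is the standard proof of the Goldreich–Levin theorem, usually credited to Rackoff. We replace the guess by algebraic decoding. Hiding queries on random curves comes from instance hiding [BF90]. Decoding binary subfield subcodes up to the binary Johnson bound is also known [KV03, ABC11], and we prove the version with erasures that we need. Lemma B.2 uses Razborov's random linear forms [Raz87]. Holmgren and Wein [HW21] previously used codes to show that bounded independence together with noise need not imply hardness.

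**Distribution shift.** In [MAC+26, Section 5], randomized shifts are related to nonadaptive membership queries. That paper does not consider hiding the shift.

## B Proofs for the Mask Code

Call a nonempty set $P\subseteq\mathbb F_q$ a *check* if $\sum_{\alpha\in P}\varphi(\alpha)=0$ for every $\varphi\in\mathcal C$. By linear algebra over $\mathbb F_2$, a uniform codeword has independent uniform values on any set that contains no check. We identify $\mathbb F_q$ with $\mathbb F_2^{100g}$.

**Lemma B.1 (Small Checks Annihilate Low-Degree Polynomials).** If $P$ is a check with $|P|\le g$, then $\sum_{\alpha\in P}p(\alpha)=0$ for every polynomial $p:\mathbb F_2^{100g}\to\mathbb F_2$ of degree at most $50$.

*Proof.* For $0\le j<50$, define the window
$$W_j=\{2gj,\dots,2gj+g-1\}.$$
Call an exponent $e$ *admissible* if its $100g$-bit binary expansion has at most one nonzero bit in each window and none elsewhere.

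In an admissible exponent, any two nonzero bits are cyclically separated by at least $g$ zeros. Every cyclic rotation of it is therefore at most
$$2^{100g-1}+2^{100g-1-g}=\Delta .$$
As a function on $\mathbb F_q$, the trace $\mathrm{Tr}(aX^e)=\sum_i a^{2^i}X^{e2^i}$ is a sum of monomials whose exponents are rotations of $e$. So it belongs to $\mathcal C$ for every $a\in\mathbb F_q$. Since $P$ is a check and the trace form is nondegenerate,
$$\sum_{\alpha\in P}\alpha^e=0\qquad\text{for every admissible }e. \tag{1}$$
This includes $e=0$, with $0^0=1$.

Let $v_1,\dots,v_d$ be an $\mathbb F_2$-basis of $V=\mathrm{span}(P)$, so that $d\le g$. We use the Moore determinant: if $w_1,\dots,w_d\in\mathbb F_q$ are independent over $\mathbb F_2$, then the matrix $(w_l^{2^i})_{1\le l\le d,\ 0\le i<d}$ is invertible [LN97]. Apply this with $w_l=v_l^{2^{2gj}}$. For every linear form $\ell:V\to\mathbb F_2$ and every $j$, we obtain coefficients $c_i\in\mathbb F_q$ such that
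$$\ell(x)=\sum_{i\in W_j}c_i\,x^{2^i}$$
holds on the basis. Both sides are additive, so it holds on all of $V$.

Given a product of at most $50$ linear forms, represent each form in a different window. On $V$, the product becomes an $\mathbb F_q$-linear combination of monomials with admissible exponents. By (1), it sums to zero over $P$. Such products span the polynomials of degree at most $50$. ∎

**Lemma B.2 (Annihilating Sets Have Small Dimension).** Let $P$ be a finite subset of a vector space over $\mathbb F_2$. If every polynomial of degree at most $4s+2$ sums to zero over $P$, then
$$\dim\mathrm{span}(P)\le 3\cdot2^{-s}|P| .$$

*Proof.* Choose a basis $v_1,\dots,v_d$ of the span from among the elements of $P$, and use it as a coordinate system. Let $J\subseteq[d]$ contain each index independently with probability $1/2$. Draw the following uniform linear forms, all independently:

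- $\ell_1,\dots,\ell_s$, in the coordinates belonging to $J$;
- for each $i\notin J$, forms $\ell_{i,1},\dots,\ell_{i,s}$, in the coordinates other than $i$.

For $i\notin J$, put
$$p_i(x)=x_i\prod_{a=1}^s\bigl(1+\ell_a(x)\bigr)\prod_{a=1}^s\bigl(1+\ell_{i,a}(x)\bigr).$$
This polynomial has degree at most $2s+1$, and $p_i(v_j)=\mathbf 1[i=j]$ for all $j\in[d]$. Let $U$ be the set of points of $P\setminus\{v_1,\dots,v_d\}$ at which some $p_i$ is nonzero.

For $i,j\notin J$, the hypothesis applied to $p_ip_j$ gives
$$\sum_{x\in U}p_i(x)p_j(x)=\mathbf 1[i=j]\qquad\text{in }\mathbb F_2 .$$
The matrix $(p_i(x))_{i\notin J,\,x\in U}$ therefore has full row rank, and $|U|\ge d-|J|$. Hence $\mathbb E|U|\ge d/2$.

For an upper bound, note that $0\notin U$. Every other non-basis point $x$ has some weight $w\ge2$. There are two cases.

- The support of $x$ meets $J$. Then the first product, which is common to all the $p_i$, is nonzero with probability $2^{-s}$.
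- The support of $x$ misses $J$, which has probability $2^{-w}$. Only $w$ indices have $x_i=1$. For each of them, $x$ has another nonzero coordinate, so the second product is nonzero with probability $2^{-s}$.

Thus
$$\Pr[x\in U]\le 2^{-s}(1+w2^{-w})\le\tfrac32\,2^{-s}.$$
Combining the two bounds gives $d/2\le\frac32\,2^{-s}|P|$. ∎

**Proof of Theorem 3.2.** Let $P$ be a check of size $D\le g$. Lemmas B.1 and B.2, with $s=12$, give
$$\dim\mathrm{span}(P)\le \frac{3D}{4096}\le \frac D{1000}.$$
The constant $1$ lies in $\mathcal C$, so $D$ is even and $P$ contains a nonzero point. Hence $D\ge1000$.

Put $d=\lfloor D/1000\rfloor$. The set $P$ lies in the span of some $d$ vectors. There are at most $q^d$ choices of these vectors, and each span has at most $2^{dD}$ subsets of size $D$. The number of checks of size $D$ is therefore at most
$$2^{d(100g+D)}\le 2^{0.101\,gD}.$$
A fixed set of size $D$ lies in $E$ with probability at most $(|E|/q)^D\le2^{-gD/4}$. So the probability that $E$ contains a check of size at most $g$ is at most
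$$\sum_{D\ge1000}2^{-gD/8}\le 2^{-g}. \qquad∎$$

**Proof of Theorem 3.3.** Put
$$\tau=2^{-g/8},\qquad \mu=2^g,\qquad \kappa=\frac mq\,\tau^2=2^{-3g/4}.$$
Since $g\ge8$, we have $2^{-g}\le\kappa/4$. Set $y_\alpha=0$ outside $E_0$. For every $\alpha\in\mathbb F_q$ and $b\in\{0,1\}$, define the nonnegative integer
$$\mu_{\alpha,b}=\mu\bigl(1+\tau y_\alpha(-1)^b\bigr).$$

Let $B=q\mu(1+\kappa)$. We look for a nonzero $Q\in\mathbb F_q[X,Y]$ that uses only monomials $X^iY^j$ with $i+\Delta j<B$, and that vanishes to order $\mu_{\alpha,b}$ at each point $(\alpha,b)$. The number of homogeneous linear conditions is
$$\sum_{\alpha,b}\binom{\mu_{\alpha,b}+1}{2}=q\mu^2(1+\kappa+2^{-g}).$$

The unit squares based at the allowed pairs $(i,j)$ cover the triangle $\{u,v\ge0:u+\Delta v<B\}$. So the number of monomials is at least its area,
$$\frac{B^2}{2\Delta}=q\mu^2\,\frac{(1+\kappa)^2}{1+2^{-g}} .$$
This exceeds the number of conditions, because
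$$(1+2^{-g})(1+\kappa+2^{-g})\le\Bigl(1+\frac\kappa4\Bigr)\Bigl(1+\frac{5\kappa}4\Bigr)<(1+\kappa)^2 .$$
Thus $Q$ exists, and Gaussian elimination finds it in time $\mathrm{poly}(q)$.

Now let $\varphi\in\mathcal C$ have correlation at least $\tau$ with $y$ on $E_0$. The polynomial $Q(X,\varphi(X))$ has degree less than $B$. It vanishes to order at least $\mu_{\alpha,\varphi(\alpha)}$ at each $\alpha\in\mathbb F_q$, and
$$\sum_\alpha\mu_{\alpha,\varphi(\alpha)}\ge q\mu+\mu\tau\cdot\tau m=B .$$
So it is identically zero, and $Y-\varphi(X)$ divides $Q$.

There are at most $\deg_YQ<B/\Delta\le4\mu$ such factors. They can be found in time polynomial in $q$ and $\deg Q$ by the usual root-finding step of list decoding [GS99]. We keep those that lie in $\mathcal C$. ∎

## C Proofs for Covert Learning

**Proof of Lemma 2.1.** The mean of the product of the labels is the $k$-fold convolution of $f$ at $x$. Its Fourier coefficients are $\hat f(S)^k$.

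Fix a set of at most $kg$ shares. It contains all $k$ shares of at most $g$ original queries. Those queries are independent and uniform, so all their shares are too. From every other query the set contains at most $k-1$ shares. These are independent and uniform even conditional on all original queries and on the shares of the other queries. ∎

**Proof of Theorem 4.2.** Put
$$\lambda=\log(2/\theta),\qquad k=\bigl\lceil\sqrt{t/\lambda}\,\bigr\rceil,\qquad \vartheta=\theta^k .$$
Let $g$ be the least multiple of $8$ with
$$g\ge\max\{\,t/k,\ 8\log(2n/\vartheta),\ \log(1/\eta)\,\}.$$
Then $n+1\le2^{g/8}$ and $2^{-g/8}\le\vartheta/2$. Run Algorithm 4.1, answering its queries by $k$-fold sharing. By Lemma 2.1, it receives labels for a function $F$ with $\hat F(S)=\hat f(S)^k$.

*Running time.* The time is $k\cdot2^{O(g)}$, and
$$g=O\bigl(\sqrt{t\lambda}+\lambda+\log n+\log(1/\eta)\bigr).$$
This gives the stated bound.

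*Covertness.* The set $E=\bigcup_iE_i$ is a uniformly random set of size $(n+1)m\le2^{-g/4}q$. Except with probability $2^{-g}\le\eta$, it satisfies the conclusion of Theorem 3.2. The coordinates of $\Phi$ are independent, so the vectors $\Phi(\alpha)$, $\alpha\in E$, are then $g$-wise independent and uniform. Adding the fixed vectors $e_i$ preserves this. By Lemma 2.1, the actual queries are $kg$-wise independent and uniform, and $kg\ge t$.

*Correctness.* Fix any setup. For each $S$ and $0\le i\le n$, let
$$Z_i(S)=\frac1m\sum_{\alpha\in E_i}y_\alpha\chi_S(x_\alpha).$$
The points $x_\alpha$ are pairwise independent and uniform, and each label uses fresh randomness. So $Z_i(S)$ has mean $\hat F(S)$ and variance at most $1/m$.

By Parseval's identity, at most $\vartheta^{-2}$ vectors $S$ have $|\hat F(S)|\ge\vartheta$. By Chebyshev's inequality and a union bound, all of them satisfy
$$|Z_i(S)-\hat F(S)|\le\vartheta/2\qquad\text{for all } 0\le i\le n,$$
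except with probability at most
$$\frac{4(n+1)}{m\vartheta^4}\le\frac{2^{g/2}}m\le\eta .$$

Assume these estimates hold, and let $|\hat f(S)|\ge\theta$, so that $|\hat F(S)|\ge\vartheta$. Choose $c\in\{0,1\}$ with $(-1)^c\hat F(S)>0$. By linearity, $\varphi=\langle S,\Phi\rangle+c$ lies in $\mathcal C$. With the convention $S_0=0$,
$$\frac1m\sum_{\alpha\in E_i}y_\alpha(-1)^{\varphi(\alpha)}=(-1)^{S_i}\cdot(-1)^cZ_i(S),\qquad\text{where}\quad(-1)^cZ_i(S)\ge\vartheta/2 .$$
For $i=0$, this shows that Step 4 lists $\varphi$. For $i\ge1$, it shows that Step 5 recovers $S_i$. ∎

**Proof of Corollary 4.3.** We use two published algorithms, both with running time $\mathrm{poly}(n,s,1/\varepsilon)$ under the uniform distribution. Jackson's algorithm [Jac97] learns the classes in part 1. The algorithm of Gopalan, Kalai and Klivans [GKK08] agnostically learns the class in part 2. Each accesses the target in only two ways:

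- It draws uniform labeled examples.
- It asks for the heavy Fourier coefficients, at an inverse-polynomial threshold, of a function $x\mapsto\psi(x,f(x))$. Here $\psi$ is known, efficiently computable and polynomially bounded, and may depend on earlier results.

To answer a request of the second kind, rescale $\psi$ to $[-1,1]$ and round its values randomly to $\pm1$, preserving the mean. Then apply Theorem 4.2. Fresh uniform examples estimate the listed coefficients and discard the light ones.

The query locations do not depend on $\psi$. We can therefore fix the number of requests and a common threshold in advance, and draw all the queries before seeing any label. Use one setup, with independent masks and shares for each request. A union of mutually independent, $t$-wise independent families is $t$-wise independent, so the learner is $t$-covert. Here $\log(2/\theta)=O(\log(ns/\varepsilon))$, so the running time is polynomial for $t=C\log(ns/\varepsilon)$.

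For part 3, the error of $\chi_S$ is $(1-\hat f(S))/2$. Apply Theorem 4.2 with $\theta=\varepsilon$ and $t=C\log^2n$. Using fresh examples, select a hypothesis within $\varepsilon/2$ of the best among the listed parities and the two constants. If the optimal parity has correlation at least $\varepsilon$, it is listed. Otherwise one of the constants is within $\varepsilon/2$ of optimal. ∎

## D Proof of the Lower Bound

**Proof of Theorem 5.1.** Fix $C$, the shifts and $S\ne0$. The word $c=\sum_iS_ic_i$ is uniform in $C$. Labels with mean $\theta\chi_S$ can be generated as follows. Put each index $j$ in a set $R$ independently with probability $\theta$. Return $(-1)^{c(j)+\langle S,z_j\rangle}$ for $j\in R$, and an independent uniform sign for $j\notin R$.

Let $\mathrm{rk}(R)$ be the dimension of the restriction of $C$ to $R$. Conditional on any $R$ with $\mathrm{rk}(R)=|R|$, the labels are uniform. Their total variation distance from uniform is therefore at most $\mathbb E[\,|R|-\mathrm{rk}(R)\,]$.

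Define $R'$ by keeping all the indices of a server with probability $\theta$, and none of them otherwise, independently across servers. Clearly $\mathbb E|R'|=\mathbb E|R|$. We claim that $\mathbb E\,\mathrm{rk}(R)\ge\mathbb E\,\mathrm{rk}(R')$.

Let $A$ be the index set of one server, and condition on the set $T$ of indices kept from the others. Then $A$ contains $\mathrm{rk}(T\cup A)-\mathrm{rk}(T)$ coordinates that are linearly independent modulo $T$. Keeping the indices of $A$ separately thus gives expected rank at least
$$\mathrm{rk}(T)+\theta\bigl(\mathrm{rk}(T\cup A)-\mathrm{rk}(T)\bigr).$$
Keeping all or none of them gives exactly this value. Changing the sampling rule one server at a time proves the claim.

If at most $t$ servers are kept, then $\mathrm{rk}(R')=|R'|$ by the independence hypothesis. The distance of the labels from uniform is consequently at most
$$\mathbb E[\,|R'|-\mathrm{rk}(R')\,]\le N\binom K{t+1}\theta^{t+1}.$$

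With uniform labels the output does not depend on $S$. A list of the allowed size then contains a uniformly random nonzero $S$ with probability at most $1/6$. The bound on the distance must therefore be at least $2/3-1/6=1/2$. ∎
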